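\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\RowNZ}{RowNZ}
\DeclareMathOperator{\ColNZ}{ColNZ}
\DeclareMathOperator{\RowS}{RowS}
\DeclareMathOperator{\ColS}{ColS}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\ExIso}{ExIso}

\title{Nullstellensatz certificates for graph automorphism groups
from one counting rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drecun showed that an individualization-refinement search with automorphism
pruning on an $n$-vertex graph can be turned into a Nullstellensatz
certificate, over $\mathbb{F}_p$ with $p>n$, that the automorphisms found or
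used in the search generate the whole automorphism group. We give a simpler
proof of this theorem, for the same algorithm, polynomial system and proof
system. One pigeonhole rule handles refinement, branching and both kinds of
leaves, and every line of the derivation other than an axiom is a monomial.
The construction remains explicit, and its size is polynomial in $n$ and
linear in the size of the pruned search tree.
\end{abstract}

\section{Introduction}

The \emph{automorphism group} $\Aut(G)$ of a graph $G$ consists of the
permutations of its vertices which preserve adjacency. In practice, generators
of this group are computed by individualization-refinement search \cite{MP14}.
Checking that the reported permutations are automorphisms is easy. Checking
that they generate all of $\Aut(G)$ is harder, so one would like the solver to
supply a certificate.

Certificates for the related problem of canonical labeling were developed by
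Banković, Drecun and Marić \cite{BDM23}. For automorphism groups, Drecun
\cite{Dre26} uses a system of polynomials whose zeros are the automorphisms
outside the reported subgroup. His main theorem \cite[Theorem 6]{Dre26} derives
from this system one monomial for each node of the pruned search tree, ending
with $1$ at the root. Most of the work is in \cite[Lemma 4 and Appendix
A]{Dre26}, where three families of polynomials are carried down the tree.
Updating them takes nine cases for an individualization, and a calculation
through a fourth family, which encodes vertex degrees, for a refinement step.
Inner nodes and the two kinds of leaves then need one further calculation each.

In this paper we prove the theorem from two short algebraic facts. The first is
a pigeonhole rule: an assumption which forces a set $S$ to be mapped onto a set
$T$ of a different size can be refuted. The second is that mapping $u$ to $v$
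forces the neighbors of $u$ onto the neighbors of $v$. A refinement step, an
inner node and the two kinds of leaves then become four choices of $S$ and $T$,
with no further calculation. Of the four families of polynomials, only the one
consisting of monomials remains. The bare existence of a derivation could also
be deduced from the correctness of the search by a completeness argument, but
this gives no useful bound on its size. Like the original proof, ours builds
the derivation step by step from the search tree.

The closest earlier technique is due to Berkholz and Grohe \cite[Lemma
4.2]{BG15}, who simulate the bijective pebble game by deriving monomials in
characteristic zero. The identity behind our pigeonhole rule occurs in their
proof, and Drecun uses the same count for one kind of leaf. Our second fact is
an axiom in the encoding of Berkholz and Grohe, from which they derive the
matrix equation used here \cite[Example 3.1]{BG15}; we need the converse
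direction. Our treatment of refinement follows the standard idea of expressing
color refinement by counting with two variables \cite{IL90}. The definitions,
the division of the nodes into four cases and the treatment of pruning are
Drecun's. Our contribution is the reduction of the rest of his construction to
the one rule. No result of these papers is assumed below.

\section{The proof system and a counting rule}
\label{sec:system}

We first recall the proof system and the encoding of \cite{Dre26}, and then
prove the two algebraic facts.

\subsection{Proof system}

Let $F$ be a set of polynomials over a field $K$, called \emph{axioms}. A
\emph{derivation} from $F$ is a sequence of polynomials, each obtained by one
of three rules.
\begin{itemize}
\item \emph{Tautology:} write an axiom.
\item \emph{Ideal:} from earlier lines $p_1,\dots,p_k$, write $\sum_i g_ip_i$,
  with arbitrary polynomials $g_i$ as multipliers.
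\item \emph{Substitution:} apply to an earlier line a substitution of variables
  for variables which maps $F$ into $F$.
\end{itemize}
The last rule is an analogue of Krishnamurthy's symmetry rule \cite{Kri85}. A
substitution is a ring homomorphism, so if it maps $F$ into $F$, it maps the
ideal $\langle F\rangle$ into itself. Hence every derivable polynomial lies in
$\langle F\rangle$, and if $1$ is derivable then $F$ has no common zero. Note
that multiples of derivable polynomials are derivable.

\subsection{The encoding of $\Aut(G)$}
\label{sec:encoding}

Throughout, $G$ is an undirected graph on $V=\{0,\dots,n-1\}$ with adjacency
matrix $A$, and $N(u)$ is the set of neighbors of $u$. The field $K$ has
characteristic zero or greater than $n$; the choice in \cite{Dre26} is
$\mathbb{F}_p$ with $p>n$. Let $X=(x_{u,v})_{u,v\in V}$ be a matrix of
variables, where $x_{u,v}$ is read as ``$u$ is mapped to $v$''. For
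automorphisms $a_1,\dots,a_m$ generating a group $H$, the system
$\mathcal{A}=\mathcal{A}(G,a_1,\dots,a_m)$ consists of the polynomials
\begin{align*}
\RowS_u&=\textstyle\sum_{w}x_{u,w}-1, &
\RowNZ_{u;v,w}&=x_{u,v}x_{u,w}\quad(w\ne v),\\
\ColS_v&=\textstyle\sum_{w}x_{w,v}-1, &
\ColNZ_{u,w;v}&=x_{u,v}x_{w,v}\quad(w\ne u),\\
\Bin_{u,v}&=x_{u,v}^2-x_{u,v}, &
\Iso_{u,v}&=(AX-XA)_{u,v},
\end{align*}
with indices ranging over $V$, together with $\ExIso_a=\prod_u x_{u,a(u)}$ for
$a\in H$. From now on, all derivations are from $\mathcal{A}$.

For $\sigma\in H$, the substitution $x_{u,v}\mapsto x_{\sigma(u),v}$ maps
$\mathcal{A}$ into itself. Indeed, it sends $\ExIso_a$ to
$\ExIso_{a\circ\sigma^{-1}}$, and it sends $\Iso_{u,v}$ to $\Iso_{\sigma(u),v}$
because $\sigma(N(u))=N(\sigma(u))$. The other five families are preserved by
every permutation of the rows of $X$.

\subsection{The counting rule}

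Let $S,T\subseteq V$. A pair of vertices $(s,t)$ \emph{crosses} $(S,T)$ if
exactly one of $s\in S$ and $t\in T$ holds. A monomial $M$ \emph{ties $S$ to
$T$} if $Mx_{s,t}$ is derivable for every pair $(s,t)$ crossing $(S,T)$.
Informally, the assumptions listed in $M$ force $S$ to be mapped onto $T$.

A pair crossing $(S\cap S',T\cap T')$ must cross $(S,T)$ or $(S',T')$. Thus
ties can be \emph{intersected}: if $M$ ties $S$ to $T$ and $M'$ ties $S'$ to
$T'$, then $MM'$ ties $S\cap S'$ to $T\cap T'$.

\begin{lemma}[Counting rule]
\label{lem:count}
If $M$ ties $S$ to $T$ and $|S|\ne|T|$, then $M$ is derivable.
\end{lemma}
\begin{proof}
Multiply the identity
\[
|S|-|T|=\sum_{t\in T}\ColS_t-\sum_{s\in S}\RowS_s
+\sum_{s\in S,\,t\notin T}x_{s,t}-\sum_{s\notin S,\,t\in T}x_{s,t}
\]
by $M$. Every summand on the right becomes derivable, and $|S|-|T|$ is
invertible in $K$.
\end{proof}

\begin{lemma}
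\label{lem:neighbors}
For all $u,v\in V$, the variable $x_{u,v}$ ties $N(u)$ to $N(v)$.
\end{lemma}
\begin{proof}
Modulo the axioms $\Bin$, $\ColNZ$ and $\RowNZ$ we have
$x_{s,t}(AX)_{u,t}\equiv A_{u,s}x_{s,t}$ and
$x_{u,v}(XA)_{u,t}\equiv A_{v,t}x_{u,v}$. Hence
\[
x_{u,v}x_{s,t}\Iso_{u,t}\equiv(A_{u,s}-A_{v,t})\,x_{u,v}x_{s,t}.
\]
If $(s,t)$ crosses $(N(u),N(v))$, the coefficient on the right is $\pm1$, so
$x_{u,v}x_{s,t}$ is derivable.
\end{proof}

\begin{example}
Let $G$ be the path with edges $\{0,1\}$ and $\{1,2\}$. Then $x_{1,0}$ ties
$N(1)=\{0,2\}$ to $N(0)=\{1\}$. The identity of Lemma \ref{lem:count} reads
\[
1=\ColS_1-\RowS_0-\RowS_2+x_{0,0}+x_{0,2}+x_{2,0}+x_{2,2}-x_{1,1}.
\]
Multiplying it by $x_{1,0}$ derives $x_{1,0}$, which says that the middle
vertex is not mapped to the endpoint $0$.
\end{example}

\section{From the search tree to the certificate}
\label{sec:construction}

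We now describe the search algorithm of \cite{Dre26} and convert its tree into
a derivation.

\subsection{Notation and definitions}

A \emph{partition mapping} $\mu$ consists of a partition of $V$ into
\emph{cells} $C$, together with pairwise disjoint, possibly empty, sets
$\mu(C)\subseteq V$. We write $\mu[u]$ for the image of the cell containing
$u$. The mapping is \emph{bijective} if every cell has the same size as its
image, and \emph{partial} otherwise. The \emph{trivial} mapping has the single
cell $V$, with image $V$. Two operations turn a bijective mapping $\mu$ into a
new mapping $\mu'$.
\begin{itemize}
\item To \emph{individualize} a vertex $u$ in a non-singleton cell $C$, put
  $v=\min\mu(C)$ and replace $C$ by the cells $\{u\}$ and $C\setminus\{u\}$,
  with images $\{v\}$ and $\mu(C)\setminus\{v\}$.
\item To \emph{split} by a cell $W$, subdivide each cell according to the
  number of neighbors its vertices have in $W$, and put
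  \[
  \mu'[u]=\bigl\{v\in\mu[u] : |N(u)\cap W|=|N(v)\cap\mu(W)|\bigr\}.
  \]
\end{itemize}
To \emph{refine} a mapping is to apply splits, in any order, until it becomes
partial or no split changes it.

\subsection{The search algorithm}

Each node $\nu$ of the search tree $\mathcal{T}(G)$ is a sequence of vertices,
and carries a partition mapping $\mu_\nu$ and a monomial $M_\nu$. The root is
the empty sequence. Its mapping is obtained by refining the trivial mapping,
and its monomial is $1$.

If $\mu_\nu$ is bijective and has a non-singleton cell, the algorithm chooses
any such cell $C$, the \emph{target cell}. The children of $\nu$ are the
sequences $[\nu,u]$ obtained by appending a vertex $u\in C$. The mapping of
$[\nu,u]$ is obtained from $\mu_\nu$ by individualizing $u$ and refining, and
its monomial is
\[
M_{[\nu,u]}=M_\nu\,x_{u,v},\qquad v=\min\mu_\nu(C).
\]
Note that $v$ is the same for all children of $\nu$.

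All other nodes are leaves. At a leaf, either $\mu_\nu$ is partial, or there is
a permutation $\sigma$ with $\mu_\nu(\{u\})=\{\sigma(u)\}$ for all $u$. In the
second case, splitting by a cell $\{w\}$ changes nothing, so
$A_{u,w}=A_{\sigma(u),\sigma(w)}$ for all $u,w$. We call $\sigma$ the
automorphism \emph{found} at the leaf.

Finally, let $[\nu,u]$ and $[\nu,u']$ be nodes with $u<u'$. If an automorphism
$\sigma$ fixes every vertex of $\nu$ and sends $u$ to $u'$, the algorithm may
\emph{prune} the subtree rooted at $[\nu,u']$ using $\sigma$. The nodes left
after any collection of such operations form the \emph{pruned tree}. The first
child of a remaining node always remains, so the leaves of the pruned tree are
leaves of $\mathcal{T}(G)$.

\subsection{Certificate construction}

Say that a monomial $M$ \emph{enforces} $\mu$ if $Mx_{u,v}$ is derivable
whenever $v\notin\mu[u]$. In that case $M$ ties each cell $C$ to $\mu(C)$: the
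images of the cells are disjoint, so a pair $(s,t)$ crossing $(C,\mu(C))$ has
$t\notin\mu[s]$.

\begin{lemma}
\label{lem:enforce}
For every node $\nu$, the monomial $M_\nu$ enforces $\mu_\nu$.
\end{lemma}
\begin{proof}
The monomial $1$ enforces the trivial mapping vacuously. Suppose that $M$
enforces $\mu$ and that one operation turns $\mu$ into $\mu'$. Only the pairs
$(s,t)$ with $t\in\mu[s]\setminus\mu'[s]$ need attention.

If $u$ is individualized with image $v$, each such pair satisfies exactly one
of $s=u$ and $t=v$. Then $x_{u,v}x_{s,t}$ is an axiom, so $Mx_{u,v}$ enforces
$\mu'$.

If $\mu$ is split by $W$, we intersect two ties. The variable $x_{s,t}$ ties
$N(s)$ to $N(t)$ by Lemma \ref{lem:neighbors}, and $M$ ties $W$ to $\mu(W)$.
So $Mx_{s,t}$ ties $N(s)\cap W$ to $N(t)\cap\mu(W)$. These sets have different
sizes by the definition of a split, and Lemma \ref{lem:count} derives
$Mx_{s,t}$. Thus $M$ enforces $\mu'$.
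\end{proof}

We can now prove the main theorem, \cite[Theorem 6]{Dre26}.

\begin{theorem}
\label{thm:main}
Let $K$ have characteristic zero or greater than $n$. Let $a_1,\dots,a_m$ be
automorphisms of $G$ which include all those used for pruning and all those
found at leaves of the pruned tree. Then $M_\nu$ has a derivation from
$\mathcal{A}(G,a_1,\dots,a_m)$ for every node $\nu$ of $\mathcal{T}(G)$, in
particular for the nodes of the pruned tree and the roots of pruned subtrees.
\end{theorem}
\begin{proof}
It suffices to treat the nodes of the pruned tree and their children, since
the monomial of any other node is a multiple of one of theirs. We proceed by
induction, visiting children before their parent and siblings in increasing
order. Write $\mu=\mu_\nu$, which $M_\nu$ enforces by Lemma \ref{lem:enforce}.

(1) \emph{$\nu$ is a leaf of the pruned tree and $\mu$ is partial.} Some cell
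$C$ has $|C|\ne|\mu(C)|$, and $M_\nu$ ties $C$ to $\mu(C)$. Apply Lemma
\ref{lem:count}.

(2) \emph{$\nu$ is an inner node of the pruned tree.} Let $C$ be its target
cell and $v=\min\mu(C)$. The monomial $M_\nu x_{u,v}$ is derivable for $u\in C$
because it belongs to a child, and for $u\notin C$ because $v\notin\mu[u]$. So
$M_\nu$ ties $\emptyset$ to $\{v\}$. Apply Lemma \ref{lem:count}.

(3) \emph{$\nu$ is a leaf of the pruned tree at which $\sigma$ is found.} Put
$L_j=M_\nu\prod_{u<j}x_{u,\sigma(u)}$ for $0\le j\le n$. Then $L_n$ is a
multiple of the axiom $\ExIso_\sigma$. If $L_{j+1}=L_jx_{j,\sigma(j)}$ is
derivable, then $L_j$ ties $\{j\}$ to $\emptyset$, because
$\mu[j]=\{\sigma(j)\}$. Applying Lemma \ref{lem:count} for $j=n-1,\dots,0$
derives $L_0=M_\nu$.

(4) \emph{$\nu=[\rho,u']$ is pruned using $\sigma$.} Then $\sigma$ fixes the
vertices of $\rho$, and $u'=\sigma(u)$ for an earlier sibling $[\rho,u]$. The
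substitution $x_{s,t}\mapsto x_{\sigma(s),t}$ is allowed by Section
\ref{sec:encoding}, and it turns $M_{[\rho,u]}=M_\rho x_{u,v}$ into
$M_\rho x_{u',v}=M_\nu$.
\end{proof}

The certificate, and with it the correctness of the algorithm \cite[Corollary
3]{Dre26}, is obtained at the root.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, the polynomial $1$ is
derivable and $a_1,\dots,a_m$ generate $\Aut(G)$.
\end{corollary}
\begin{proof}
The monomial of the root is $1$, so $\mathcal{A}$ has no common zero. If there
were an automorphism $g\notin H$, setting $x_{u,v}=1$ for $v=g(u)$ and
$x_{u,v}=0$ otherwise would give one.
\end{proof}

\section{Size of the certificate}

The proofs above specify every step of the derivation, so its size can be read
off from them.

\begin{theorem}
Under the assumptions of Theorem \ref{thm:main}, let the pruned tree have $R$
nodes. There is a derivation with $O(n^4+n^2R)$ lines which contains the
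monomials of these nodes and of their children. Each line is an axiom or a
monomial of degree $O(n)$. Each use of the Ideal rule has $O(n^2)$ premises,
and its multipliers are single terms of degree $O(n)$.
\end{theorem}
\begin{proof}
A multiple of an existing line need not be written out, since the extra factor
can be put into the multiplier when the line is used. An application of Lemma
\ref{lem:count} is then one Ideal step with at most $n^2+2n$ premises, counted
with repetition. Each of the at most $n^4$ monomials $x_{u,v}x_{s,t}$ of Lemma
\ref{lem:neighbors} is derived once, by one Ideal step from at most $2n+1$
axioms. In both kinds of step the multipliers are single terms.

During the refinement at a node, a vertex $t$ leaves a set $\mu[s]$ at most
once, so Lemma \ref{lem:enforce} applies Lemma \ref{lem:count} at most $n^2$
times there. Theorem \ref{thm:main} adds at most $n$ applications for each node
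of the pruned tree, and at most $n$ substitutions for its children. We use at
most $R$ axioms $\ExIso$, and there are $O(n^3)$ other axioms. The degree
bounds hold because the tree has depth less than $n$.
\end{proof}

The derivation can be produced in one traversal of the pruned tree. It is
enough to keep, for each node on the current path and each pair $(u,v)$ with
$v\notin\mu_\nu[u]$, a reference to a line dividing $M_\nu x_{u,v}$, along with
references to the monomials of the children already visited and to those of
Lemma \ref{lem:neighbors}.

\section{Conclusions and further work}

We have reproved Drecun's theorem using one counting rule, one fact about
neighborhoods and the Substitution rule. Drecun suggests looking for
constructions which avoid building all the polynomials of \cite[Lemma
4]{Dre26}. Ours builds none of the row and column sums in that lemma.

We have not implemented the construction, and we do not claim that its
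certificates are smaller in practice. Its lines are shorter, but a counting
step may have of the order of $n^2$ premises, whereas the steps in
\cite{Dre26} have $O(n)$. An experimental comparison would be a natural next
step. The assumption on the characteristic is used only to divide by $|S|-|T|$
in Lemma \ref{lem:count}, so this is the one step that a construction over
$\mathbb{F}_2$ would have to replace.

\end{document}
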